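# On the Price of Composition for Fair and Stable Matchings

Claude

*Autonomous unpublished manuscript*

## Abstract

Karni, Rothblum and Yona [ITCS 2022] showed that individual fairness need not survive stable matching. Every hospital may draw its ranking of the doctors from a fair distribution, and the Gale-Shapley algorithm may still treat equally qualified doctors unequally. We ask whether this loss obeys a composition theorem, as it does in differential privacy. If every hospital is fair with respect to a metric $d$, what is the smallest $K$ such that some lottery over matchings is stable for the realized rankings and fair with respect to $K\cdot d$? We show the following.

- **With independent lotteries, no finite factor suffices.** This holds for every way of selecting a stable matching.

- **With correlated lotteries, the optimal factor is linear.** If the clearinghouse may correlate the rankings, keeping each hospital's distribution intact, then $K=k$ suffices for $k$ hospitals. This is optimal up to a constant once there are $k^{1+\Omega(1)}$ doctors. With $n$ doctors and $n$ hospitals, a factor $\Omega(n/\log n)$ is necessary.

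- **The logarithm is real.** For hospitals that are fair apart from a random set of exceptional doctors, the optimal factor is $\Theta(n/\log n)$.

These results also answer the question, left open by Karni et al., of whether fairness is compatible with local stability. With correlated lotteries the answer is yes for proto-metrics and no for general metrics.

## 1 Introduction

A hospital that ranks medical residents ("doctors") may be required to treat similar doctors similarly. Two doctors cannot share a position, so the hospital has to randomize. A clearinghouse then turns the rankings into a stable matching [GS62]. The doctors care about this final matching, so we would like it to inherit the fairness of the rankings.

Karni, Rothblum and Yona [KRY22] formalized this setting using a similarity metric $d$ on the doctors [DHP+12]. A hospital's preferences are *mutual replacement individually fair* if exchanging doctors $i$ and $j$ changes the distribution of its ranking by at most $d(i,j)$. An allocation is *preference-informed individually fair* (PIIF) [KKRY20] if $i$ envies $j$ by at most $d(i,j)$.

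They showed that both variants of Gale-Shapley can turn fair preferences into an unfair allocation. They also gave fair algorithms for an ex-ante notion of stability under *proto-metrics*, where all distances are 0 or 1. They left open whether PIIF is compatible with *local stability*, which requires stability for the rankings that were actually drawn.

The authors of [KRY22] contrast their negative result with differential privacy. Yet privacy also degrades under composition. What makes it usable is that the rate of degradation is known. This suggests a quantitative question, which to our knowledge has not been asked: *by what factor does stability stretch the metric?*

### 1.1 This Work: The Price of Composition

Consider $n$ doctors and $n$ hospitals. Call a hospital *active* if its ranking is not uniformly random. A market with $k<n$ real hospitals is modelled by adding $n-k$ inactive ones, which stand for being unmatched.

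Let $K(n,k)$ be the smallest $K$ with the following property. Every market with at most $k$ active hospitals, whose preferences are mutual replacement fair for $d$, has a locally stable allocation that is PIIF for $K\cdot d$. The clearinghouse may correlate the rankings of different hospitals, but it may not change any hospital's own distribution.

**Theorem 1.1 (The price of composition).** *For all $k\le n$ we have $K(n,k)\le k$. For $n\ge100$ and $1\le k\le n/8$,*
$$K(n,k)\ \ge\ \frac{k}{80}\cdot\frac{\ln(n/k)}{\ln n}.$$
*Hence $K(n,k)=\Theta(k)$ when $k\le n^{1-\Omega(1)}$, and $K(n,n)=\Omega(n/\log n)$.*

We complement this with four further results.

- **Correlation is necessary.** With independent rankings, or with a single common tie-breaking lottery, every stable algorithm is unfair to doctors at distance 0 in some market (Section 3).

- **Stronger hospital fairness composes better.** Under Hellinger distance the factor is at most $3\sqrt k$. Under max-divergence it is 1, for every metric. One polynomial-time algorithm attains all three upper bounds up to a small additive error. It needs only samples of the rankings and does not know the metric (Section 4).

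- **Stability can force almost complete segregation.** There are markets where all doctors have the same preferences and are within distance $O(\log n/n)$ of each other. Yet in every stable matching, nearly all the desirable positions go to one half of them (Section 5).

- **A logarithmic factor can be saved.** In our hard markets, each hospital singles out a few random doctors and treats the rest fairly. For all hospitals of this kind we prove a matching $O(n/\log n)$ upper bound (Section 6).

For arbitrary mutual replacement fair preferences with $k=n$, our bounds differ by a factor $O(\log n)$. We do not close this gap.

### 1.2 Related Work

Dwork and Ilvento [DI19] initiated the study of fairness under composition, including tasks that compete for one slot. The closest work to ours is [KRY22]. Its barriers for general metrics concern an ex-ante notion of stability and a restricted class of algorithms. Ours concern local stability and apply to all algorithms.

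For priorities with *ties*, Kesten and Ünver [KÜ15] introduced ex-ante stable lotteries without discrimination, and Cookson and Shah [CS25] compute such lotteries in polynomial time. Imamura and Kawase [IK26] treat discrete-concave markets. Aziz et al. [ABCD26] improve on standard tie-breaking by choosing the lottery over stable matchings directly. These works do not prescribe a distribution for each hospital's ranking, and they have no graded notion of similarity. Uncertain priorities are studied under other fairness notions in [SWZ+23, DKSK23]. Random serial dictatorship is known not to be envy-free [BM01], and its envy is quantified in [CDL+26].

Several of our tools are borrowed. The analysis of our algorithm uses the cutoff description of stability from large-market theory [AL16], although our market stays fixed and finite. The hard instances rest on a standard random construction of dispersers [Sip88]. Lemma 6.3 adapts the second-moment proof of the spread lemma [MNSZ22].

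### 1.3 Overview of the Proofs

**The upper bound.** We draw many rankings from each hospital and treat them as separate copies of it. We match all the copies at once, giving each doctor a correspondingly large capacity. In this pooled market, a single ranking has little effect on which doctors are available, so the fairness of each hospital carries over to its offers. We then split the pooled matching into ordinary matchings and output a random one, together with the rankings it uses.

**The lower bound.** Suppose that every hospital ranks first a random doctor from a favored set $F$. These small biases seem to add up, but the clearinghouse can neutralize them. It makes all hospitals favor the *same* doctor, who can accept only one of them.

A hard instance must therefore make such collisions impossible. For example, let $F=\{0,1\}^k$, let all doctors prefer the active hospitals, and let hospital $t$ rank first the endpoints of a random hypercube edge in direction $t$. A hospital hires outside $F$ only if both its endpoints are hired by other active hospitals. Edges in distinct directions form a forest, so this happens to fewer than half of the hospitals, under any correlation. Random partitions achieve a similar effect with far fewer doctors.

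**Organization.** Section 2 gives the definitions. Section 3 treats independent lotteries. Sections 4 and 5 prove the two halves of Theorem 1.1. Section 6 shows how to save the logarithm, and Section 7 lists open questions.

## 2 Definitions and Problem Formulation

A *market* consists of $n\ge2$ doctors $\mathcal D$ and $n$ hospitals $\mathcal H$. Each doctor has a strict order on $\mathcal H$, and each hospital $h$ has a distribution $r_h$ over rankings of $\mathcal D$. The metric is a pseudometric $d:\mathcal D\times\mathcal D\to[0,1]$.

An *allocation* $\pi$ is a distribution over perfect matchings. We write $\pi_i(T)$ for the probability that doctor $i$ is matched into $T\subseteq\mathcal H$. A *top set* of $i$ is an initial segment of her preference list.

### 2.1 Fairness

**Definition 2.1 (PIIF [KKRY20]).** An allocation is *PIIF* for $d$ if for all doctors $i,j$ there is a distribution $p$ on $\mathcal H$ with $D_{TV}(p,\pi_j)\le d(i,j)$ and $\pi_i(T)\ge p(T)$ for all top sets $T$ of $i$.

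Define $\operatorname{envy}(i,j)=\max_T\big(\pi_j(T)-\pi_i(T)\big)$, where $T$ ranges over the top sets of $i$.

**Claim 2.2.** *An allocation is PIIF for $d$ if and only if $\operatorname{envy}(i,j)\le d(i,j)$ for all $i,j$.*

*Proof.* Given $p$, we have $\pi_j(T)\le p(T)+d(i,j)\le\pi_i(T)+d(i,j)$. Conversely, let $x=\operatorname{envy}(i,j)$. Take the mass $x$ of $\pi_j$ that $i$ ranks highest, and move it to her last hospital. The result $p$ is within distance $x$ of $\pi_j$, and $p(T)=\max\{\pi_j(T)-x,0\}\le\pi_i(T)$ for every top set $T\ne\mathcal H$. ∎

Accordingly, "PIIF for $K\cdot d$" means $\operatorname{envy}(i,j)\le K\,d(i,j)$ for all $i,j$.

### 2.2 Fair Preferences

Let $\sigma^{ij}$ be the ranking $\sigma$ with $i$ and $j$ exchanged. For $\varepsilon\ge0$, put
$$\Delta_h^\varepsilon(i,j)=\sum_\sigma\big(r_h(\sigma)-e^\varepsilon r_h(\sigma^{ij})\big)_+ .$$
Thus $\Delta_h^0(i,j)$ is the total variation distance between $r_h$ and its image under the exchange. For an inactive hospital, $\Delta_h^\varepsilon(i,j)=0$.

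**Definition 2.3 (Fair preferences).** Consider the following conditions, each required for all $i,j$ with $d(i,j)<1$. The distribution $r_h$ is

- *mutual replacement fair* [KRY22] if $\Delta_h^0(i,j)\le d(i,j)$;
- *Hellinger fair* if $\sum_\sigma\big(\sqrt{r_h(\sigma)}-\sqrt{r_h(\sigma^{ij})}\big)^2\le d(i,j)^2$;
- *purely fair* if $r_h(\sigma)\le e^{d(i,j)}r_h(\sigma^{ij})$ for all $\sigma$.

For a proto-metric the three notions coincide. They say that $r_h$ is invariant under exchanges within each *cluster* of doctors at distance 0. An example is a fixed order on the clusters with uniform tie-breaking inside each one.

### 2.3 Stability

Given a ranking for each hospital, a doctor and a hospital *block* a matching if each prefers the other to their partner. A matching is *stable* if no pair blocks it.

**Definition 2.4 (Local stability [KRY22]).** An allocation $\pi$ is *locally stable* if there is a joint distribution of rankings $(\sigma_h)_{h\in\mathcal H}$ and a matching such that $\sigma_h\sim r_h$ for every $h$, the matching has distribution $\pi$, and the matching is always stable for the rankings.

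This definition leaves the dependence between different hospitals free. One could instead read the definition in [KRY22] as requiring independent rankings. The next section settles that reading.

## 3 Independent Lotteries Do Not Compose

The counterexamples in [KRY22] concern the two Gale-Shapley algorithms. We show that selecting other stable matchings cannot help. The example is a variant of the three-agent example of [BM01].

**Theorem 3.1.** *There is a market with $n=4$, a proto-metric, and uniform tie-breaking within clusters, with the following property. If the hospitals break ties independently, then every rule for selecting a stable matching creates envy at least $1/12$ between two doctors at distance 0. If they use one common lottery, the envy is at least $1/6$.*

*Proof.* The clusters are $\{1,2,3\}$ and $\{z\}$. Every hospital ranks $z$ last. Doctor $z$ has arbitrary preferences, and
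$$A\succ_1B\succ_1C\succ_1D,\qquad B\succ_2A\succ_2C\succ_2D,\qquad A\succ_3C\succ_3D\succ_3B .$$
Let $T=\{A,B\}$, a top set of doctor 1, and fix a stable matching.

Doctor $z$ holds neither $A$ nor $B$, since otherwise $(1,A)$ or $(2,B)$ would block. So $z$ holds $C$ or $D$. Doctor 3 does not hold $B$, since she would block with the hospital of $z$.

If $3\succ_A1$ and $2\succ_B1$, then doctor 1 is matched outside $T$, since otherwise $(3,A)$ or $(2,B)$ would block. This event has probability $1/4$ under independent lotteries and $1/3$ under a common lottery.

If doctor 2 is matched outside $T$, then 1 holds $B$ and 3 holds $A$. Stability then requires $3\succ_A1$, $3\succ_A2$ and $1\succ_B2$. This event has probability $1/6$ in both models. Hence $\pi_2(T)-\pi_1(T)$ is at least $1/12$ in the first model and at least $1/6$ in the second. ∎

**Remark 3.2.** Invariance under exchanges matters even when correlation is allowed. The formal definition of *strict* fairness in [KRY22] asks, within a cluster, only for equal rank distributions, and this is too weak for local stability.

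To see this, keep the clusters above, with $z$ ranked last. Let $A$ use a random cyclic shift of $(1,2,3)$. Let doctors 1 and 2 rank $A$ first and $D$ last, and let doctor 3 rank $D$ first. In a stable matching neither 1 nor 2 holds $D$, since she would block with the hospital of $z$. So 3 holds $D$, and $A$ hires the better of 1 and 2. This is doctor 1 with probability $2/3$, so $\operatorname{envy}(2,1)\ge1/3$.

## 4 A Composition Theorem for Locally Stable Allocations

**Theorem 4.1.** *Every market has a locally stable allocation such that, for all distinct $i,j$ and all $\varepsilon\ge0$,*
$$\operatorname{envy}(i,j)\le\varepsilon+\sum_{h}\Delta_h^\varepsilon(i,j).\tag{1}$$
*Moreover, for $\tau\in(0,1/2)$, Algorithm 1 with $M=O(n^2\tau^{-2}\log(n/\tau))$ samples in polynomial time from an exactly locally stable allocation that satisfies (1) up to an additive $3\tau$.*

### 4.1 Pooled Gale-Shapley

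> **Algorithm 1: Pooled Gale-Shapley**
>
> 1. For each hospital $h$, draw independent rankings $\sigma_{h,1},\dots,\sigma_{h,M}\sim r_h$. The *copy* $(h,t)$ has ranking $\sigma_{h,t}$.
> 2. Give each doctor capacity $M$. She orders the copies by her preference over hospitals, and then by the index $t$.
> 3. Compute a stable assignment of copies to doctors with the college admissions algorithm [GS62].
> 4. For each copy $(h,t)$, draw an edge from $h$ to the copy's doctor. Split this multigraph into $M$ perfect matchings.
> 5. Output a uniformly random one of these matchings. For each hospital, also output the ranking of the copy that it uses.

All lists are complete and the total capacity is $nM$, so step 3 assigns every copy and fills every doctor. The multigraph is therefore $M$-regular and bipartite. By König's theorem it splits into $M$ perfect matchings, and the split can be found in polynomial time.

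We prove stability and fairness separately, in Lemmas 4.2 and 4.3.

### 4.2 The Output of Algorithm 1 Is Locally Stable

**Lemma 4.2.** *For every $M$, the output of Algorithm 1 is locally stable.*

*Proof.* Each copy of $h$ appears in exactly one of the $M$ matchings. So the output ranking of $h$ is a uniformly chosen one of its samples, and it has distribution $r_h$.

Suppose that $(i,h)$ blocks the output, which uses the copy $(h,t)$. Then $(h,t)$ prefers $i$ to its doctor, and $i$ prefers $(h,t)$ to one of her copies. This contradicts the stability of step 3. ∎

### 4.3 The Output of Algorithm 1 Is Fair

**Lemma 4.3.** *For $M=\lceil Cn^2\tau^{-2}\ln(n/\tau)\rceil$, with $C$ a sufficiently large constant, all distinct $i,j$, all top sets $T$ of $i$ and all $\varepsilon\ge0$ satisfy*
$$\pi_j(T)\le e^\varepsilon\big(\pi_i(T)+\tau\big)+\sum_h\Delta_h^\varepsilon(i,j)+2\tau .$$

**Proof outline.** The pooled assignment is determined by the samples and one cutoff per doctor. For fixed cutoffs, each hospital chooses from fixed sets, and its fairness applies directly. There are few enough cutoff vectors for a union bound.

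*Proof.* A *cutoff vector* $c$ specifies a copy $c_l$ for each doctor $l$. Put
$$S_{h,t}(c)=\{l:(h,t)\succeq_l c_l\}.$$
Let $X_l(T,c)$ be $1/M$ times the number of copies $(h,t)$ with $h\in T$ for which $l$ is the first member of $S_{h,t}(c)$ under $\sigma_{h,t}$. For fixed $c$, let $\bar X_l(T,c)$ denote its expectation.

*Step 1: the realized cutoffs.* Let $c^*_l$ be the worst copy assigned to $l$. Each copy $(h,t)$ is assigned to a doctor in $S_{h,t}(c^*)$. That doctor is the copy's favorite in this set, since a better one would block. Hence $l$ holds exactly $M\cdot X_l(T,c^*)$ copies of hospitals in $T$, and $\pi_l(T)=\mathbb E\,X_l(T,c^*)$.

*Step 2: concentration.* For fixed $c,l,T$, the quantity $M\cdot X_l(T,c)$ is a sum of at most $nM$ independent indicators. We apply Hoeffding's inequality and a union bound. The event
$$|X_l(T,c)-\bar X_l(T,c)|\le\tau\quad\text{for all }c,\ l,\ T\subseteq\mathcal H\tag{2}$$
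fails with probability at most $2n\,2^n(nM)^n e^{-2\tau^2M/n}$. This is at most $\tau$ for our choice of $M$.

*Step 3: fixed cutoffs.* Let $S\ni i$ be a fixed set of doctors. We claim that
$$\Pr_{r_h}[j\text{ is first in }S]\le e^\varepsilon\Pr_{r_h}[i\text{ is first in }S]+\Delta_h^\varepsilon(i,j).$$
If $j\notin S$, the left side is zero. Otherwise $\sigma\mapsto\sigma^{ij}$ is a bijection between the two events, and the claim follows from the definition of $\Delta_h^\varepsilon$.

Now let $T$ be a top set of $i$, and suppose that $c_i$ is a copy of a hospital outside $T$. Then $i\in S_{h,t}(c)$ for all $h\in T$ and all $t$. Summing the claim over these copies gives
$$\bar X_j(T,c)\le e^\varepsilon\bar X_i(T,c)+\sum_h\Delta_h^\varepsilon(i,j).\tag{3}$$

*Step 4: conclusion.* On the event (2) we have
$$X_j(T,c^*)\le e^\varepsilon\big(X_i(T,c^*)+\tau\big)+\sum_h\Delta_h^\varepsilon(i,j)+\tau .$$
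If $c_i^*$ is a copy of a hospital outside $T$, this follows from (3). Otherwise $X_i(T,c^*)=1$, and it is trivial. Taking expectations, and adding $\tau$ for the failure of (2), proves the lemma. ∎

*Proof of Theorem 4.1.* Divide the inequality of Lemma 4.3 by $e^\varepsilon$ and use $e^{-\varepsilon}\ge1-\varepsilon$. This gives (1) up to $3\tau$.

The joint distributions of rankings and matchings form a finite-dimensional simplex. Let $\tau\to0$ along a convergent subsequence. The conditions of Definition 2.4 are closed, so the limit is locally stable, and it satisfies (1). ∎

### 4.4 Three Rates of Composition

**Corollary 4.4.** *In a market with at most $k$ active hospitals, the allocation of Theorem 4.1 is PIIF for*

1. *$k\cdot d$, if the hospitals are mutual replacement fair;*
2. *$3\sqrt k\cdot d$, if they are Hellinger fair;*
3. *$d$, if they are purely fair.*

*In particular, under a proto-metric, mutual replacement fair preferences always admit a locally stable PIIF allocation.*

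*Proof.* We may assume $k\ge1$, and pairs at distance 1 impose no constraint. For item 1, take $\varepsilon=0$ in (1). For item 3, take $\varepsilon=d(i,j)$.

For item 2, observe that if $\varepsilon>0$ and $u>e^\varepsilon v\ge0$, then
$$u-v=(\sqrt u-\sqrt v)^2\,\frac{\sqrt u+\sqrt v}{\sqrt u-\sqrt v}\le(\sqrt u-\sqrt v)^2\Big(1+\frac4\varepsilon\Big).$$
Each pair $\{\sigma,\sigma^{ij}\}$ contributes at most once to $\Delta_h^\varepsilon$ and twice to the Hellinger sum. So $\Delta_h^\varepsilon(i,j)\le\frac12(1+4/\varepsilon)\,d(i,j)^2$.

Put $y=\sqrt k\,d(i,j)$. If $y=0$, use $\varepsilon=0$. If $y>1/3$, there is nothing to prove. Otherwise $\varepsilon=\sqrt2\,y$ gives envy at most $2\sqrt2\,y+y^2/2\le3y$. ∎

## 5 Impossibility Results

We now show that linear loss is unavoidable, for every correlation of the rankings and every choice of stable matching.

**Theorem 5.1.** *Let $n\ge100$ and $1\le k\le n/8$. There is a market with $k$ active hospitals, mutual replacement fair for a metric $d$, in which every locally stable allocation has doctors $i,j$ with $d(i,j)>0$ and*
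$$\operatorname{envy}(i,j)\ge\frac{k\ln(n/k)}{80\ln n}\,d(i,j).$$

**Theorem 5.2.** *Fix $\gamma\in(0,1/3)$. For all large $n$ there is a market, mutual replacement fair for a metric of diameter $O_\gamma(\log n/n)$, in which every locally stable allocation has envy at least $1-3\gamma$ between some two doctors.*

In both theorems, all doctors have the same preferences and all pairs of doctors are equally far apart.

### 5.1 Partitions That Cannot Be Made to Collide

**Lemma 5.3.** *Let $\gamma\in(0,1)$, and let $k<m$ and $b\mid m$ be positive integers with*
$$m\,(k/m)^b\le\big(k/(6m)\big)^{1/\gamma}.\tag{4}$$
*Then an $m$-element set $F$ has partitions $\mathcal P_1,\dots,\mathcal P_k$ into blocks of size $b$ with the following property. Every $U\subseteq F$ with $|U|\le k$ contains a block of $\mathcal P_t$ for fewer than $\gamma k$ indices $t$.*

*Proof.* Choose the partitions independently and uniformly. It suffices to consider $|U|=k$. A given block lies in $U$ with probability at most $(k/m)^b$. So $\mathcal P_t$ has a block in $U$ with probability at most $p=m(k/m)^b<1$.

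The probability that this happens for at least $\gamma k$ indices is at most $2^kp^{\gamma k}\le2^k(k/(6m))^k$. There are at most $(em/k)^k$ sets $U$. So the total failure probability is at most $(2e/6)^k<1$. ∎

### 5.2 The Market

Take such partitions of a set $F$ of $m<n$ doctors. All doctors have the same preference list, which begins with the active hospitals $T=\{G_1,\dots,G_k\}$.

Hospital $G_t$ picks a uniformly random block $B_t\in\mathcal P_t$. It ranks $B_t$ first, in uniformly random order, and then all the other doctors, in uniformly random order.

Given a block that avoids $i$ and $j$, the distribution of this ranking is invariant under exchanging them. Each doctor lies in the block with probability at most $b/m$. So the market is mutual replacement fair for the metric with $d(i,j)=\min\{2b/m,1\}$ for all $i\ne j$.

**Lemma 5.4.** *Consider any joint distribution of rankings and a matching, with $\sigma_h\sim r_h$ for all $h$. Suppose that the expected number of active hospitals that belong to a blocking pair is at most $\beta k$. Then there are $j\in F$ and $i\notin F$ with*
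$$\operatorname{envy}(i,j)\ge(1-\beta-\gamma)\frac km-(\beta+\gamma)\frac k{n-m}.$$

*Proof.* Fix an outcome, and let $U$ be the set of doctors in $F$ who are matched into $T$. Then $|U|\le k$.

Suppose that $G_t$ is in no blocking pair and is matched outside $F$. It prefers every doctor in $B_t$ to its partner. So each of these doctors holds a hospital that she prefers to $G_t$, which means that $B_t\subseteq U$. By Lemma 5.3, fewer than $\gamma k$ hospitals are of this kind.

Thus, in expectation, at most $(\beta+\gamma)k$ active hospitals are matched outside $F$. The average of $\pi_j(T)$ over $j\in F$ is at least $(1-\beta-\gamma)k/m$. The average of $\pi_i(T)$ over $i\notin F$ is at most $(\beta+\gamma)k/(n-m)$. ∎

*Proof of Theorem 5.1.* Let $\gamma=1/4$ and
$$b=16+\Big\lceil\frac{\ln n}{\ln(n/(4k))}\Big\rceil .$$
Then $b\le17+\log_2n\le n/4$. Let $m$ be the largest multiple of $b$ that is at most $n/2$. Then $m\ge n/4$, so $\rho=m/k\ge n/(4k)\ge2$. Since $6\rho\le\rho^4$, we get $\rho^b\ge n\rho^{16}\ge m(6\rho)^4$, which is (4).

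Lemma 5.4 with $\beta=0$ gives envy at least $k/(2m)$, and hence at least $\frac k{4b}\,d(i,j)$. Finally, $n/k\ge8$ implies $\ln(n/(4k))\ge\frac13\ln(n/k)$. Therefore $b\le20\ln n/\ln(n/k)$. ∎

Theorem 1.1 follows from Corollary 4.4 and Theorem 5.1. For the bound on $K(n,n)$, take $k=\lfloor n/8\rfloor$.

*Proof of Theorem 5.2.* Let $b=\lceil(\ln n+3/\gamma)/\gamma\rceil$. Let $m$ be the largest multiple of $b$ that is at most $n/2$, and let $k=\lfloor(1-\gamma)m\rfloor$.

For large $n$ we have $\ln(m/k)\ge\gamma$ and $\ln(6m/k)\le3$, so (4) holds. The diameter is $2b/m=O_\gamma(\log n/n)$. Lemma 5.4 with $\beta=0$ gives envy at least $(1-2\gamma)k/m$, which is at least $1-3\gamma$ for large $n$. ∎

**Remark 5.5 (Hellinger fairness).** The Hellinger sum in Definition 2.3 is at most $2\Delta_h^0(i,j)$. So the market of Theorem 5.2 is Hellinger fair for a metric of diameter $O(\sqrt{\log n/n})$. Hence, for $k=n$, item 2 of Corollary 4.4 is optimal up to a factor $O(\sqrt{\log n})$.

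**Remark 5.6 (Approximate stability).** Allowing blocking pairs does not remove the barrier. Fix any $\beta<1$ and put $\gamma=(1-\beta)/3$. Take $b=\lceil\log_2n+5/\gamma\rceil$, let $m$ be the largest multiple of $b$ that is at most $\gamma n/2$, and let $k=\lfloor m/2\rfloor$.

For large $n$, condition (4) holds, and Lemma 5.4 gives envy at least $\gamma k/m\ge\gamma/3$. So the factor remains $\Omega_\beta(n/\log n)$ even if a $\beta$ fraction of the active hospitals may block.

## 6 Saving a Logarithmic Factor

The hard markets use blocks of logarithmic size. We show that this is necessary for a broad class of preferences: rarer favoritism can always be neutralized. The class is analogous to probabilistic differential privacy [MKA+08].

**Definition 6.1 (Fairness with exceptions).** A hospital $h$ is *fair for $d$ with exception rate $\delta$* if it can draw its ranking in two stages:

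1. It draws a set $B_h\subseteq\mathcal D$, with $\Pr[i\in B_h]\le\delta$ for every doctor $i$.
2. Given $B_h=B$, it draws from a distribution $r_{h,B}$ that satisfies the pure fairness condition for all pairs outside $B$.

The doctors in $B_h$ may be treated arbitrarily. Theorem 4.1 bounds the envy by $d(i,j)+2n\delta$, and we improve this as follows.

**Theorem 6.2.** *If all hospitals are fair for $d$ with exception rate $\delta$, then there is a locally stable allocation with*
$$\operatorname{envy}(i,j)\le d(i,j)+42\,\frac{n\delta}{\ln n}\qquad\text{for all }i,j .$$
*The factor $n/\ln n$ is optimal up to a constant.*

**Proof outline.** We correlate the hospitals so that nearly all their exceptions fall inside one small random set $U$. A given pair of doctors usually lies outside $U$. In that case the hospitals are almost purely fair to this pair, and Theorem 4.1 applies.

**Lemma 6.3.** *Let $B$ be a random subset of $\mathcal D$ with $|B|\le s$ always and $\Pr[i\in B]\le\kappa$ for all $i$. Let $U$ contain each doctor independently with probability $\theta\in(0,1)$. Put $\xi=s\kappa\theta^{-s}$. Then $B$ and $U$ can be coupled so that $\Pr[i\in B\setminus U]\le\xi\Pr[i\in B]$ for all $i$.*

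*Proof.* Let $P$ and $Q$ be the distributions of $B$ and $U$, and put $Z(U)=\sum_{B\subseteq U}P(B)\theta^{-|B|}$. On pairs $B\subseteq U$ with $P(B)>0$, define
$$w(B,U)=\frac{Q(U)\,P(B)\,\theta^{-|B|}}{Z(U)} .$$
For each $U$ we have $\sum_Bw(B,U)\le Q(U)$. For each $B$, Jensen's inequality gives
$$\sum_Uw(B,U)=P(B)\,\mathbb E_Q\big[1/Z(U)\mid U\supseteq B\big]\ge\frac{P(B)}{\mathbb E_Q[Z(U)\mid U\supseteq B]} .$$
An independent copy $B'$ meets $B$ with probability at most $s\kappa$. Hence
$$\mathbb E_Q[Z(U)\mid U\supseteq B]=\sum_{B'}P(B')\,\theta^{-|B\cap B'|}\le1+\xi .$$

We can therefore scale down each $w(B,\cdot)$ to have total mass exactly $P(B)/(1+\xi)$. Complete $w$ to a coupling by pairing the remaining masses arbitrarily. Only this remaining part can have $B\not\subseteq U$, and its $B$-marginal is $\frac{\xi}{1+\xi}P$. ∎

The exception sets may vary in size. The next lemma handles this by making them large at the same time.

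**Lemma 6.4.** *Let $\delta>0$. The sets $B_h$ can be coupled with a random set $U$ so that, for all $i$ and $h$,*
$$\Pr[i\in U]\le\frac{10\,n\delta}{\ln n},\qquad\Pr[i\in B_h\setminus U]\le\frac{11\,\delta}{\ln n}.$$

*Proof.* Put $\lambda=n\delta$, so that $\mathbb E|B_h|\le\lambda$. Let $V$ be uniform on $(0,1]$. For each $h$, assign consecutive subintervals of $(0,1]$ to the values of $B_h$, in order of decreasing size, with lengths equal to their probabilities. This makes each $B_h$ a function of $V$. By Markov's inequality, $|B_h|\le\lambda/V$.

Define the level $\ell\ge0$ by $V\in(2^{-\ell-1},2^{-\ell}]$, and put $s_\ell=2^{\ell+1}\lambda$. Level $\ell$ has probability $\lambda/s_\ell$. Conditioned on it, $|B_h|\le s_\ell$ and $\Pr[i\in B_h\mid\ell]\le s_\ell/n$. From now on we keep only $\ell$ and the conditional distribution of each $B_h$ given $\ell$.

If $s_\ell>\ln n$, set $U=\mathcal D$. Otherwise, include each doctor in $U$ independently with probability $\theta_\ell=n^{-1/(2s_\ell)}$. Then draw each $B_h$ given $U$ from the coupling of Lemma 6.3. Here
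$$\xi=\frac{s_\ell^2}{\sqrt n}\le\frac{\ln^2n}{\sqrt n}\le\frac{11}{\ln n}.$$
Averaging over $\ell$ gives the second bound.

For the first bound, $e^{-x}\le x^{-2}$ gives $\theta_\ell\le4s_\ell^2/\ln^2n$. Summing two geometric series,
$$\Pr[i\in U]\le\sum_{s_\ell\le\ln n}\frac{4\lambda s_\ell}{\ln^2n}+\sum_{s_\ell>\ln n}\frac\lambda{s_\ell}\le\frac{8\lambda}{\ln n}+\frac{2\lambda}{\ln n}.\qquad∎$$

*Proof of Theorem 6.2.* The case $\delta=0$ is item 3 of Corollary 4.4. Otherwise take the coupling of Lemma 6.4. For each value of $U$, define
$$r_h^U=\sum_B\Pr[B_h=B\mid U]\;r_{h,B}.$$
Draw $U$, and use the allocation that Theorem 4.1 provides for the preferences $(r_h^U)_h$. Since $\mathbb E_U\,r_h^U=r_h$, the resulting allocation is locally stable for the original preferences.

Fix $i,j$ with $d(i,j)<1$, and put $\varepsilon=d(i,j)$. The quantity $\Delta^\varepsilon(i,j)$ is convex in the distribution and is at most 1. It vanishes for $r_{h,B}$ when $i,j\notin B$. So its value for $r_h^U$ is at most $\Pr[B_h\cap\{i,j\}\ne\emptyset\mid U]$.

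We use (1) when $i,j\notin U$, and the trivial bound 1 otherwise. Envy is convex in the allocation, so
$$\operatorname{envy}(i,j)\le d(i,j)+\Pr\big[U\cap\{i,j\}\ne\emptyset\big]+\sum_h\Pr\big[(B_h\setminus U)\cap\{i,j\}\ne\emptyset\big].$$
By Lemma 6.4, the last two terms total at most $42\,n\delta/\ln n$.

For optimality, take the market of Theorem 5.2 with $\gamma=1/6$, and let the exception sets be the blocks. This market is fair for $d\equiv0$ with exception rate $\delta=b/m=O(\log n/n)$. Every locally stable allocation in it has envy at least $1/2$, which is $\Omega(n\delta/\ln n)$. ∎

## 7 Open Questions

The main question is whether $K(n,n)=\Theta(n/\log n)$. Theorem 6.2 does not settle it, because a distribution can be nearly invariant under exchanges without having a small exception set. That theorem also does not provide an efficient algorithm.

Our model, like that of [KRY22], has one position per hospital. With several positions, a single ranking determines several hires, and step 4 of Algorithm 1 need not keep them together. We do not know whether local stability and PIIF remain compatible in that setting, even for proto-metrics.
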